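# The Trade-off between Shortcut Dimension, Width and Depth in ResNet Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A ResNet has three size parameters: the dimension $Q$ of the state carried by its shortcuts, the number $N$ of ReLU neurons per block, and the number $L$ of blocks. Liu, Liang and Chen (2024) approximated a continuous function $f$ on $[0,1]^d$ at the $L^p$ rate $\omega_f(L^{-2/d})$ with $(Q,N)=(d+1,4)$, and asked how the three parameters trade off. We show that the governing quantity is
$$M=\min\{Q,NL\}\cdot NL^2\log(2N).$$
For all $Q\ge\max\{d+1,5\}$, $N\ge1$ and $L\ge Cd^2$, a ResNet achieves uniform error $\mathcal O(\omega_f(\sqrt d\,M^{-1/d}))$, with weights bounded by one when $f$ is normalized. A matching lower bound holds for all these architectures, even if weights exponentially large in $N$ are allowed. For unrestricted weights it holds when $N$ is bounded, when $Q$ is bounded, or when $L$ is polynomial in $N$, and otherwise up to a factor $(\log 2L)^{1/d}$. In particular, one neuron per block gives the exact rate $(\min\{Q,L\}L^2)^{-1/d}$ for Lipschitz functions, which reaches $L^{-3/d}$.

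## 1. Introduction

In a feedforward network (FNN), the width limits both how much a layer remembers and how much it computes. ResNet (He et al., 2016) separates these roles. Its shortcuts carry $Q$ numbers, while each block has $N$ neurons, and the two sizes can be far apart.

Lin & Jegelka (2018) proved universality with $N=1$. Liu et al. (2024, Theorem 7) proved a rate: for $d\ge5$, $p<\infty$ and $f\in C([0,1]^d)$, some ResNet with $Q=d+1$, $N=4$ and $24L+9d+4$ blocks has $L^p$ error at most $7\sqrt d\,\omega_f(L^{-2/d})$. Here $\omega_f$ is the modulus of continuity. They noted that the uniform norm is not covered at constant width, and they proposed the study of general $(Q,N,L)$. We take up this question: *how does the best approximation error depend jointly on $Q$, $N$ and $L$?*

Our **contributions** are the following.

▷ In Sec. 3, we prove a lower bound for every architecture (Theorem 2). Known VC-dimension bounds contain a factor $\min\{N,\log(2NL)\}$. We reduce it to $\mathcal O(\log 2N)$ at every depth when $Q$ is bounded, and also when the weights are at most exponential in a power of $N$.

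▷ In Sec. 4, we construct ResNets with uniform error $\mathcal O(\omega_f(\sqrt d\,M^{-1/d}))$ (Theorem 3). At $Q=d+1$, this strengthens the theorem of Liu et al., up to an absolute constant, to one neuron per block, the uniform norm and bounded weights. For growing $Q$ or $N$, it gives a faster rate.

▷ Together, the two bounds determine the trade-off (Corollary 4). Table 1 compares it with earlier results.

*Table 1. Errors for Lipschitz functions, up to factors depending on $d$.*

| Paper | Architecture | Norm | Error | Weights |
|---|---|---|---|---|
| Lin & Jegelka (2018) | ResNet, $Q=d$, $N=1$ | $L^1$ | $L^{-1/d}$ | unrestricted |
| Liu et al. (2024) | ResNet, $Q=d+1$, $N=4$ | $L^p$, $p<\infty$ | $L^{-2/d}$ | unrestricted |
| Shen et al. (2022) | FNN, width $\mathcal O_d(N)$ | uniform | $(N^2L^2\log N)^{-1/d}$ | unrestricted |
| Nagler (2026) | FNN, width $\mathcal O_d(N)$ | uniform | $(N^2L^2\log N)^{-1/d}$ | at most 1 |
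| Theorem 3 | ResNet, $Q\ge\max\{d+1,5\}$, $N\geq1$ | uniform | $(\min\{Q,NL\}NL^2\log 2N)^{-1/d}$ | at most 1 |

### 1.1. Related Work

**Universality.** Hanin & Sellke (2017) showed that width $d+1$ is necessary and sufficient for uniform approximation by ReLU FNNs. Zhou et al. (2026) showed that ResNets with $N=1$ and $Q=d+1$ are universal in the uniform norm, and that $Q<d$ never suffices. Hernandez & Zuazua (2026) obtained the $L^p$ rate $L^{-1/d}$ for FNNs of width $d+1$, with explicit control of the weights.

**Approximation Capabilities.** Yarotsky (2018) proved the rate $L^{-2/d}$ for FNNs of width $2d+10$. Shen et al. (2022) obtained the joint rate in width and depth. Ou & Bölcskei (2024) attained it with bounded weights in one dimension, and Nagler (2026) did so for all Hölder classes. These results correspond to the diagonal $Q\asymp N$. Simulating an FNN layer by layer in a ResNet replaces our $M$ by $\min\{Q,N\}^2L^2$, up to logarithms, and so loses a polynomial factor away from that diagonal.

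**Lower Bounds.** The standard lower bounds come from VC dimension (Goldberg & Jerrum, 1995; Bartlett et al., 2019; Siegel, 2023). They leave a logarithmic gap when $\log L\gg\log N\gg1$. For FNNs, Nagler (2026) closes the gap by an entropy argument when the weights are polynomial in $N$, and leaves larger weights open. Our argument reaches exponentially large weights.

## 2. Mathematical Modeling of ResNet and Proof Ideas

### 2.1. Mathematical modeling of ResNet

Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. Following Liu et al. (2024), $\mathcal{RN}(Q,N,L)$ consists of the functions
$$z^{[0]}=\mathcal A(x),\qquad z^{[i]}=z^{[i-1]}+V_i\,\sigma(W_iz^{[i-1]}+b_i),\qquad R(x)=W_{L+1}z^{[L]}+b_{L+1}.$$
Here $\mathcal A:\mathbb R^d\to\mathbb R^Q$ is affine, $W_i\in\mathbb R^{N\times Q}$ and $V_i\in\mathbb R^{Q\times N}$ for $1\le i\le L$, and $W_{L+1}\in\mathbb R^{1\times Q}$.

For $B\in[1,\infty]$, let $\mathcal{RN}_B(Q,N,L)$ be the subclass in which every parameter has absolute value at most $B$ and every row of $W_1,\dots,W_{L+1}$ has $\ell^1$ norm at most $B$. The value $B=\infty$ means no restriction. A network whose parameters are only bounded entrywise by $B$ lies in $\mathcal{RN}_{QB}$.

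### 2.2. Problem statement

Write $\omega_f(t)=\sup\{|f(x)-f(y)|:\|x-y\|_2\le t\}$. Let $\omega$ be continuous, nondecreasing and subadditive, with $\omega(0)=0$ and $\omega(1)=1$. Both $\omega$ and $\omega_f$ satisfy $\omega(at)\le\lceil a\rceil\omega(t)$. Put
$$\mathcal H^\omega=\{f\in C([0,1]^d):\|f\|_\infty\le1,\ \omega_f\le\omega\}.$$
For $p\in[1,\infty]$, we seek the order of
$$\mathcal E_B(Q,N,L)=\sup_{f\in\mathcal H^\omega}\ \inf_{R\in\mathcal{RN}_B(Q,N,L)}\|f-R\|_{L^p([0,1]^d)}.$$
Logarithms are to base 2. The constants $c,C>0$, and those hidden in $\mathcal O(\cdot)$, are absolute unless a subscript indicates otherwise.

### 2.3. Proof Ideas and Novelty

**Lower Bound.** We count sign patterns of polynomials in the parameters. The count of Bartlett et al. (2019) pays $\log L$ per parameter in every layer, both for the number of sample points and for the degree. A general-position argument from real algebraic geometry (Warren, 1968; Basu et al., 2006) lets us pay for the sample points only once. We then lower the degree to about $\log(2NB)$ by Taylor expansion on small boxes of parameters, an exchange of degree for subdivision in the spirit of Yomdin (1987). For bounded $Q$, we instead fix the combinatorial type of each block, counted as by Goodman & Pollack (1986) and Alon (1986).

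**Upper Bound.** We use bit extraction (Bartlett et al., 1998) in the framework of Yarotsky (2018) and Shen et al. (2022). Function values are listed in a padded sequence, and their increments are stored as digits of weights. We also use digits with gaps (Siegelmann & Sontag, 1995), uncomputation (Bennett, 1973), shifted grids (Kolmogorov, 1957) and a running maximum (Hanin & Sellke, 2017).

The new component is a reversible decoder that uses all three resources at once. Up to $NL$ features are computed once and kept in the shortcuts. Each later neuron reads all of them, so the network holds about $\min\{Q,NL\}NL$ independent words. Four state coordinates then suffice to decode about $L\log 2N$ increments from the selected word. The product of these two numbers is $M$.

## 3. Lower Bounds on the Approximation Error

Define
$$\lambda=\min\{N,\ Q\log 2N,\ \log(2NL),\ \log(2N\log 2B)\},\qquad \overline M=\min\{Q,NL\}\,NL^2\lambda .$$
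The first and third terms of $\lambda$ correspond to the bounds of Goldberg & Jerrum (1995) and Bartlett et al. (2019). The second and fourth are the additions made here. Proofs are in Appendix B.

**Proposition 1.** *Let $x_1,\dots,x_m\in[0,1]^d$, where $m=7td^2\overline M$ for a real $t\ge1$. There is a set $\Sigma\subset\{\pm1\}^m$ with $\log|\Sigma|\le Cd^2\overline M\log 2t$ and the following property. For every $R\in\mathcal{RN}_B(Q,N,L)$, some $s\in\Sigma$ satisfies $s_j=\operatorname{sgn}R(x_j)$ whenever $|R(x_j)|\ge1/(8dm)$.*

**Theorem 2.** *For all $d,Q,N,L\ge1$ and $B,p\in[1,\infty]$,*
$$\mathcal E_B(Q,N,L)\ge\frac cd\,\omega\big(\overline M^{\,-1/d}\big).$$

**Consequence for FNNs.** The proof also applies to FNNs of width $N$, depth $L$ and parameters bounded by $B$, with $N^2L^2\log(2N\log 2B)$ in place of $\overline M$. For Hölder smoothness at most one, this extends the lower bound of Nagler (2026, Theorem 3.2) from $B\le N^a$ to $B\le2^{N^a}$, for any fixed $a$.

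## 4. Upper Bounds on the Approximation Error

### 4.1. Approximating Continuous Functions

Recall that $M=\min\{Q,NL\}NL^2\log 2N$. The following theorem is proved in Appendix C.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d\ge1$, $Q\ge\max\{d+1,5\}$, $N\ge1$ and $L\ge Cd^2$. For every $f\in C([0,1]^d)$ there is $R\in\mathcal{RN}(Q,N,L)$ with*
$$\|f-R\|_\infty\le C\,\omega_f\big(\sqrt d\,M^{-1/d}\big).$$
*If $f\in\mathcal H^\omega$, then $R$ can be taken in $\mathcal{RN}_1(Q,N,L)$.*

### 4.2. The Optimal Trade-off

**Corollary 4.** *Let $Q,N,L$ be as in Theorem 3, let $B,p\in[1,\infty]$, and fix $a\ge1$. Suppose that at least one of the conditions*
$$B\le2^{(2N)^a},\qquad N\le a,\qquad Q\le a,\qquad L\le(2N)^a$$
*holds. Then*
$$\mathcal E_B(Q,N,L)=\Theta_{d,a}\Big(\omega\big((\min\{Q,NL\}\,NL^2\log 2N)^{-1/d}\big)\Big).$$

*Proof.* Each condition gives $\lambda\le(a+2)\log2N$, so $\overline M\le(a+2)M$. Apply Theorems 2 and 3. □

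The following remarks concern Lipschitz functions and a small target error $\varepsilon$.

**Constant Width.** For fixed $N$, including $N=1$, the least depth that achieves error $\varepsilon$ has order
$$\max\{Q^{-1/2}\varepsilon^{-d/2},\ \varepsilon^{-d/3}\},$$
with or without a bound on the weights. Enlarging the shortcuts therefore lowers the depth $\varepsilon^{-d/2}$ of Liu et al. (2024) to $\varepsilon^{-d/3}$. Since $\overline M\le(NL)^3$, no architecture makes $NL$ of smaller order. The saving is in depth and neurons, and it is paid for with more weights.

**Constant Shortcut Dimension.** For fixed $Q$, the exact rate is $(NL^2\log2N)^{-1/d}$, again with or without a bound on the weights. No relation between $N$ and $L$ is needed.

**Optimality.** For bounded weights, Corollary 4 covers every architecture in Theorem 3. For unrestricted weights, we do not determine the exact order when $Q$, $N$ and $\log L/\log2N$ all tend to infinity. There the two bounds differ by at most $\mathcal O_d((\log2L)^{1/d})$, because $\overline M\le M\log2L$.

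## 5. Conclusion

Up to logarithms, the approximation capacity of a ResNet is linear in its width, quadratic in its depth, and linear in its shortcut dimension until that dimension reaches the total number of neurons. Weights bounded by one attain this capacity, and weights exponential in the width do not increase its order. Whether still larger weights can gain a logarithmic factor in the remaining regime is open.

## References

Alon, N. The number of polytopes, configurations and real matroids. *Mathematika*, 33, 1986.

Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

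Bennett, C. Logical reversibility of computation. *IBM J. Res. Dev.*, 17, 1973.

Björner, A., Las Vergnas, M., Sturmfels, B., White, N., and Ziegler, G. *Oriented Matroids*. Cambridge University Press, 1999.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Goodman, J. and Pollack, R. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.*, 1, 1986.

Hanin, B. and Sellke, M. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

He, K., Zhang, X., Ren, S., and Sun, J. Deep residual learning for image recognition. *CVPR*, 2016.

Hernandez, M. and Zuazua, E. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.

Kolmogorov, A. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

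Lin, H. and Jegelka, S. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.

Liu, C., Liang, E., and Chen, M. Characterizing ResNet's universal approximation capability. *ICML*, 2024.

Matoušek, J. *Lectures on Discrete Geometry*. Springer, 2002.

Milnor, J. On the Betti numbers of real varieties. *Proc. AMS*, 15, 1964.

Nagler, T. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

Ou, W. and Bölcskei, H. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv preprint, 2024.

Shen, Z., Yang, H., and Zhang, S. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 157, 2022.

Siegel, J. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 24, 2023.

Siegelmann, H. and Sontag, E. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 50, 1995.

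Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

Yarotsky, D. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

Yomdin, Y. Volume growth and entropy. *Israel J. Math.*, 57, 1987.

Zhou, Q., Zhou, X., and Yang, X.-S. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.

## A. Preliminaries

### A.1. Three standard facts

**(F1)** Any $s$ real polynomials of degree at most $r\ge1$ in $P\ge2$ variables take at most $(50r\max\{1,s/P\})^P$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; see Matoušek, 2002, Theorem 6.2.1).

**(F2)** The common zero set in $\mathbb R^P$ of polynomials of degree at most $r\geq 1$ has at most $(2r)^P$ connected components (Milnor, 1964).

**(F3)** The signs of all minors of a real matrix determine which sign vectors occur in its column space. This is the fact that a chirotope determines its covectors (Björner et al., 1999, Chapter 3).

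### A.2. Programs

We call the coordinates of the state $z$ *registers*. A *program* is a sequence of the following instructions, and its cost is the sum of their costs. Below, $k$ is a positive integer.

- **Scaling** (cost $k$): $z_i\leftarrow\mu z_i$, where $(2N)^{-k}\le\mu\le(2N)^k$.
- **Addition** (cost $k$): add to $z_i$ at most $kN$ terms $\pm\sigma(w\cdot z+b)$, each with $w_i=0$ and $\|w\|_1+|b|\le(2N)^k$.
- **Fan-out** (cost 1): for at most $N$ distinct registers $z_j$ with $j\ne i$, add $\pm\sigma(w_jz_i+b_j)$ to $z_j$, where $|w_j|,|b_j|\le1$.

Additions include affine terms, because $t=\sigma(t)-\sigma(-t)$.

**Lemma 5.** *A program of cost $k$ has an inverse program of cost $k$. It is $(2N)^{3k}$-Lipschitz in the maximum norm. It is computed exactly by at most $9k$ residual blocks of width $N$ that satisfy the bounds of $\mathcal{RN}_1$.*

*Proof.* It suffices to treat one instruction. To invert it, replace $\mu$ by $1/\mu$ or reverse the signs. Its Lipschitz constant is at most $1+kN(2N)^k\le(2N)^{3k}$.

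A fan-out is a single block. For $0<\mu\le N+1$, the two updates
$$z_i\leftarrow z_i+(\mu-1)\sigma(z_i),\qquad z_i\leftarrow z_i-(\mu-1)\sigma(-z_i)$$
multiply $z_i$ by $\mu$. Each is a block of $N$ equal neurons with output weights $\pm(\mu-1)/N\in[-1,1]$. Since $(N+1)^2\ge2N$, a scaling takes at most $4k$ blocks. For an addition, divide $z_i$ by $(2N)^k$, add the terms with $w,b$ divided by $(2N)^k$ using $k$ blocks, and scale back. □

## B. Proof of Proposition 1 and Theorem 2

### B.1. Proof of Theorem 2

We assume Proposition 1 and use a standard sampling argument (compare Siegel, 2023). It suffices to take $p=1$. Let $K=\lceil(7t_0d^2\overline M)^{1/d}\rceil$ and $m=K^d$. For a large absolute constant $t_0$, Proposition 1 gives
$$|\Sigma|<\tfrac12e^{m/8}\tag{1}$$
for every choice of $m$ points.

Put $\tau=1/(2dK)$. Shrink the cells of the grid of mesh $1/K$ to concentric cubes $C_1,\dots,C_m$ of side $1/K-\tau$. Their mutual distances are at least $\tau$, and each has volume $(1-\frac1{2d})^d/m\ge1/(2m)$.

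For $\epsilon\in\{\pm1\}^m$, let $U_\epsilon$ be the union of the $C_j$ with $\epsilon_j=-1$, and set
$$f_\epsilon(x)=\omega\big(\min\{\tau,\operatorname{dist}(x,U_\epsilon)\}\big)-\omega(\tau)/2,$$
where the distance to the empty set is infinite. Then $f_\epsilon\in\mathcal H^\omega$, and $f_\epsilon=\epsilon_j\omega(\tau)/2$ on $C_j$. Subadditivity gives $\omega(\tau)\ge\tau\ge1/(2dm)$.

Suppose that every $f_\epsilon$ has an approximant $R_\epsilon$ with $L^1$ error at most $\omega(\tau)/64$. Call $x$ *bad for $\epsilon$* if $|f_\epsilon(x)-R_\epsilon(x)|>\omega(\tau)/4$. The bad set has volume at most $1/16$. If $x_j$ is uniform in $C_j$, the expected number of bad $x_j$ is at most $m/8$. Averaging over $\epsilon$, we can fix the $x_j$ so that at least half of all $\epsilon$ have at most $m/4$ bad points.

At a point that is not bad, $\epsilon_jR_\epsilon(x_j)\ge1/(8dm)$. Hence half of all $\epsilon$ lie within Hamming distance $m/4$ of $\Sigma$. By Hoeffding's inequality, a ball of that radius has at most $2^me^{-m/8}$ elements. This contradicts (1).

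Thus $\mathcal E_B\ge\omega(\tau)/64$. The theorem follows from $K\le C\overline M^{1/d}$. □

### B.2. Counting the outcomes of decision trees

An *$(N,L,r)$-tree* examines $\theta\in\mathbb R^P$ in $L+1$ rounds. In each round it tests at most $N$ polynomials of degree at most $r$ for positivity. The polynomials depend only on the earlier answers in that tree.

**Lemma 6.** *Let $m\ge P\ge2$. As $\theta$ ranges over $\mathbb R^P$, the number of joint outcomes of $m$ such trees is at most*
$$(em/P)^P\,(50rN)^{P(L+1)}\,(eN(L+1))^P\,(2r)^P .$$
*Its logarithm is therefore $\mathcal O\big(PL\log(2rN)+P\log(2m/P)\big)$.*

*Proof.* Choose a representative $\theta$ for each outcome that occurs. Subtract a sufficiently small positive constant from every tested polynomial. The representatives keep their outcomes, and now no tested polynomial vanishes at a representative. We work with these modified trees.

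For each test $g$ at each node, introduce two *constraints* $g-\eta_{g,+}$ and $-g-\eta_{g,-}$, with small $\eta_{g,\pm}>0$. The image of a polynomial map $\mathbb R^P\to\mathbb R^{P+1}$ has measure zero. We can therefore choose these numbers so that no $P+1$ constraints have a common zero.

For a represented outcome $o$, let $S_o$ be the set where the constraints matching the answers in $o$ are all nonnegative. For small $\eta_{g,\pm}$, it contains the representative. Every point of $S_o$ has outcome $o$, so these sets are disjoint.

Choose a point of $S_o$ at which the set $I$ of vanishing constraints of $o$ is maximal under inclusion. Then $|I|\le P$. Let $Z$ be the component of the common zero set of $I$ through this point, with $Z=\mathbb R^P$ if $I$ is empty. The set $Z\cap S_o$ is closed in $Z$. It is also open in $Z$, because by maximality all other constraints of $o$ are positive on it. Hence $Z\subset S_o$, and $Z$ determines $o$.

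To specify $Z$, we make four choices.

1. Choose $P$ trees that contain all tests in $I$. There are at most $(em/P)^P$ choices.
2. Choose the joint outcome of these $P$ trees. By (F1), each round has at most $(50rN)^P$ possibilities given the earlier rounds.
3. Choose $I$ among the at most $PN(L+1)$ constraints of that outcome. There are at most $(eN(L+1))^P$ choices.
4. Choose the component. By (F2), there are at most $(2r)^P$ choices.

Multiplying these counts proves the lemma. □

### B.3. Proof of Proposition 1

Let $h_i=W_iz^{[i-1]}+b_i$, so that $h_{L+1}=R(x)$. Unrolling the shortcuts gives
$$h_i=c_i(x)+\sum_{j<i}G_{ij}\,\sigma(h_j),\qquad c_i(x)=W_i\mathcal A(x)+b_i,\qquad G_{ij}=W_iV_j.\tag{2}$$
If $Q\le NL$, let $\theta$ list the parameters of the ResNet. If $Q>NL$, let $\theta$ list the entries of the $G_{ij}$ and the coefficients of the affine maps $c_i$. In either case, after padding with zeros, $\theta\in\mathbb R^P$ with
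$$P=7d\min\{Q,NL\}NL .$$
Thus $m=t\,dPL\lambda\ge P$. We must prove that $\log|\Sigma|=\mathcal O(dPL\lambda\log2t)$. The term $P\log(2m/P)$ is within this bound.

An *activation pattern* $\pi$ is a list of $L$ diagonal $N\times N$ matrices with entries in $\{0,1\}$. Define
$$h_i^\pi=c_i(x)+\sum_{j<i}G_{ij}\pi_jh_j^\pi .$$
For fixed $x$, the entries of $h_i^\pi$ are polynomials in $\theta$ of degree at most $2L+2$, and they depend only on $\pi_1,\dots,\pi_{i-1}$. Their signs determine the true pattern block by block, and then the sign of $R(x)$. We distinguish cases according to the first term that attains the minimum in $\lambda$.

**Case 1: $\lambda=N$.** Apply (F1) to all $m2^{NL}(NL+1)$ polynomials arising from all points and patterns. The logarithm of the count is $\mathcal O(PLN+P\log(2m/P))$.

**Case 2: $\lambda=Q\log2N$.** Here $Q\le N$, so $\theta$ consists of the original parameters. Classify $\theta$ by the signs of all minors of the $L$ matrices $[W_i\,|\,b_i]$. Each matrix has $N(Q+1)$ entries and at most $(2N)^{Q+1}$ minors, of degree at most $Q+1$. By (F1), the number of classes has logarithm $\mathcal O(LNQ^2\log2N)=\mathcal O(P\lambda)$.

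The vector $h_i$ lies in the column space of $[W_i\,|\,b_i]$. Within one class, (F3) confines its sign vector to a fixed set. By (F1) for linear forms, that set has at most $(50N)^{Q+1}$ elements. In each class we can therefore repeat Case 1 with $(50N)^{(Q+1)L}$ patterns in place of $2^{NL}$. This gives $\mathcal O(PL\lambda+P\log(2m/P))$.

**Case 3: $\lambda=\log(2NL)$.** Evaluating the network at $x_j$ is an $(N,L,2L+2)$-tree. Apply Lemma 6.

**Case 4: $\lambda=\log(2N\log2B)<\log(2NL)$.** Here $\log2B<L$. Call $\theta$ *admissible* if it comes from $\mathcal{RN}_B$. Admissible vectors lie in $[-2B^2,2B^2]^P$. Put $\rho=1/(NL)$, and cover them by maximum-norm balls of radius $2^{-L}\rho$ with admissible centers. The number of balls needed is at most
$$(5B^2NL2^L)^P=2^{\mathcal O(PL\lambda)}.$$
It suffices to construct $\Sigma$ for one ball, with center $\theta_0$.

Let $A=1+4NB^2$. For complex $\theta$ with $\|\theta-\theta_0\|_\infty\le\rho$, the entries of $G_{ij}$ have modulus at most $4B^2$, and those of $c_i(x)$ at most $4(d+2)B^2$. When $Q\le NL$, this holds because each row of $W_i$ has $\ell^1$ norm at most $B+Q\rho\le2B$. When $Q>NL$, it is immediate. Induction on $i$ gives, for every $\pi$,
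$$\|h_i^\pi\|_\infty\le4(d+2)B^2A^{i-1}\le H:=(d+2)A^{L+1}.$$

Let $\tilde h_i^\pi$ be the Taylor polynomial of $h_i^\pi$ of degree $r$ at $\theta_0$. For $\theta$ in our ball, apply Cauchy's estimate to $\zeta\mapsto h_i^\pi(\theta_0+\zeta(\theta-\theta_0))$ on $|\zeta|\le2^L$. The homogeneous term of degree $k$ is at most $H2^{-Lk}$, so
$$\|h_i^\pi-\tilde h_i^\pi\|_\infty\le\eta:=H2^{-Lr}.$$

For each sample point, consider the $(N,L,r)$-tree that chooses $\pi_i$ from the signs of $\tilde h_i^\pi$ and finally tests $\tilde h_{L+1}^\pi$. Its pattern need not be the true one. However, an entry of $\pi_j$ can disagree with the sign of the corresponding entry of $h_j^\pi$ only if the latter has modulus at most $\eta$. Hence $\|\sigma(h_j^\pi)-\pi_jh_j^\pi\|_\infty\le\eta$. By (2), the errors $e_i=\|h_i-h_i^\pi\|_\infty$ satisfy
$$e_i\le(A-1)\sum_{j<i}(e_j+\eta),$$
and so $e_i+\eta\le\eta A^{i-1}$. Choose $r=\lceil3\log A+L^{-1}\log(25d^2m)\rceil$. Then
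$$|R(x)-\tilde h^\pi_{L+1}|\le\eta A^L\le(d+2)A^{3L}2^{-Lr}<\frac1{8dm}.$$

The final answers of the $m$ trees therefore form a valid set $\Sigma$. Since $m\le t(2dNL)^{\mathcal O(1)}$, we have $r=\mathcal O(\log(2tdNB))$. It follows that $\log(2rN)=\mathcal O(\lambda+\log(2td))$, and Lemma 6 gives the required bound. □

Finally, an FNN has the form (2) with $G_{ij}=0$ for $j<i-1$, and it has at most $P=7dN^2L$ parameters. Cases 3 and 4 and Sec. B.1 apply with this $P$, and with $\lambda$ the minimum of its last two terms. This proves the statement about FNNs in Sec. 3.

## C. Proof of Theorem 3

For an integer $\ell\ge1$, put
$$n=N\ell,\qquad q=\min\{Q-4,n\},\qquad\kappa=\lceil\tfrac13\log2N\rceil,\qquad T=\kappa\ell,\qquad J=qnT.$$
Since $Q\ge5$ and $\kappa\le N$,
$$T\le n,\qquad\tfrac1{15}\min\{Q,N\ell\}N\ell^2\log2N\le J\le n^3.\tag{3}$$

We have $2n\le(2N)^\ell$. An addition with $\mathcal O(n)$ terms and coefficients at most $(2n)^{\mathcal O(1)}$ therefore costs $\mathcal O(\ell)$, as does a scaling by $(2n)^{\pm\mathcal O(1)}$. An example is the staircase
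$$\operatorname{st}_H(u)=\sum_{i=1}^{n-1}\Big[\sigma\Big(\frac{u-iH}\delta+1\Big)-\sigma\Big(\frac{u-iH}\delta\Big)\Big],$$
where $H\le n^2$ is a positive integer and $1/(4J)\le\delta<1$. It takes values in $[0,n-1]$. It equals $\lfloor u/H\rfloor$ whenever $0\le u<nH$ and the fractional part of $u$ is at most $1-\delta$.

The main step is the following proposition, proved in Sec. C.2.

**Proposition 7.** *Let $a_0,\dots,a_{J-1}\in[0,J]$ be integers with $|a_{j+1}-a_j|\le1$, and let $1/(4J)\le\delta<1$. There is a program of cost $\mathcal O(\ell)$ on $Q-1$ registers with the following property. For $0\le j<J$ and $u\in[j,j+1-\delta]$, it maps $(u,0,\dots,0)$ to a vector with first entry $a_j+u-j$.*

### C.1. Proof of Theorem 3

We may assume that $f$ is not constant. Suppose for now that an integer $K\ge1$ satisfies
$$(d+1)(K+1)^d\le J.\tag{4}$$
Put $\Delta=\omega_f(1/K)>0$, $F=(f-\min f)/\Delta$ and $\delta=1/(4(d+1))$. Then $0\le F\le dK$ and $\delta\ge1/(4J)$. The last register, called $y$, is reserved for the output.

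**Step 1: List the grid values.** For $\nu\in\{0,\dots,K\}^d$, define
$$j(\nu)=\nu_1+(d+1)\sum_{i=2}^d(K+1)^{i-1}\nu_i,\qquad a_{j(\nu)}=\lfloor F(\nu/K)\rfloor .$$
By (4), these addresses are less than $J$. Along a row, where only $\nu_1$ varies, consecutive values differ by at most one. Successive rows are separated by $d(K+1)$ unused addresses, and all values lie in $[0,dK]$. We can therefore fill the unused addresses so that Proposition 7 applies.

**Step 2: Read the list.** Start from $(z,0)\in\mathbb R^{Q-1}$ with $z\in[0,K+1)^d$. Call $z$ *regular* if $z\in\nu+[0,1-\delta]^d$ for some grid index $\nu$. We add staircases to the first register so that, for regular $z$, it becomes $u=j(\nu)+z_1-\nu_1$.

- If $d\ge3$, then $K+1\le n$ by (3) and (4), and $\nu_i=\operatorname{st}_1(z_i)$.
- If $d=2$, then $K+1\le n^2$. Write $v=\operatorname{st}_n(z_2)$ in a spare register, and use $\nu_2=nv+\operatorname{st}_1(z_2-nv)$.
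- If $d=1$, nothing is needed.

For every $z$, regular or not, all registers are now bounded by $(2n)^{\mathcal O(1)}$.

Next multiply each of the other used registers, of which there are at most $d$, by $(2N)^{-C\ell}$. Then run the program of Proposition 7. By Lemma 5, that program is $(2N)^{\mathcal O(\ell)}$-Lipschitz. For large enough $C$, its output differs by at most one from its output at $(u,0,\dots,0)$.

We have obtained a program of cost $\mathcal O(d\ell)$ whose first output $\Psi(z)$ satisfies
$$|\Psi(z)-a_{j(\nu)}|\le2\quad\text{for regular }z.\tag{5}$$
The same Lipschitz bound gives $|\Psi(z)|\le\Lambda$ for all $z\in[0,K+1)^d$, with $\Lambda=(2N)^{\mathcal O(\ell)}$.

Run this program, add $\pm\Psi(z)$ to $y$, and run the inverse program. This performs $y\leftarrow y\pm\Psi(z)$ at cost $\mathcal O(d\ell)$. It restores $(z,0)$ exactly, whether or not $z$ is regular.

**Step 3: Suppress irregular points.** Define
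$$\gamma(t)=\sigma\big(2-\operatorname{dist}(t,\mathbb Z)/\delta\big),\qquad g(z)=\Psi(z)-\Lambda\sum_{i=1}^d\gamma(z_i).$$
Then $g\le\Psi$ everywhere, and $g\le0$ at irregular points. If every coordinate of $z$ is at distance at least $2\delta$ from $\mathbb Z$, then $z$ is regular and $g(z)=\Psi(z)$.

For $d\ge3$, the function $\gamma$ has $\mathcal O(n)$ linear pieces on $[0,K+1]$. Adding $\pm\Lambda\gamma(z_i)$ to $y$ thus costs $\mathcal O(\ell)$.

For $d\le2$, two registers are spare. Write $v=\operatorname{dist}(z_i,n^2\mathbb Z)$ and $v'=\operatorname{dist}(v,n\mathbb Z)$ in them, use $\gamma(z_i)=\gamma(v')$, and undo the two writes. Since $z_i\le n^3$, each of these functions has $\mathcal O(n)$ pieces on the relevant interval.

In all cases, $y\leftarrow y\pm g(z)$ costs $\mathcal O(d\ell)$. The updates
$$y\leftarrow y-g(z),\qquad y\leftarrow y+\sigma(-y),\qquad y\leftarrow y+g(z)$$
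replace $y$ by $\max\{y,g(z)\}$. The middle update is one residual block.

**Step 4: Combine shifted grids.** Start from $\mathcal A(x)=(x,0)$. By scalings and additions of constants, put
$$z^{(k)}=Kx+\tfrac k{d+1}(1,\dots,1),\qquad k=0,\dots,d,$$
successively in the first $d$ registers, and apply Step 3 each time. The result is
$$y=\max\{0,g(z^{(0)}),\dots,g(z^{(d)})\}.$$

If $z^{(k)}$ is regular with index $\nu$, then $\|x-\nu/K\|_2\le\sqrt d/K$. By (5),
$$|\Psi(z^{(k)})-F(x)|\le E:=3+\omega_f(\sqrt d/K)/\Delta .$$
Since $F\ge0$, every term of the maximum is at most $F(x)+E$.

For each coordinate, at most one $k$ puts it at distance less than $2\delta=1/(2(d+1))$ from $\mathbb Z$. There are $d$ coordinates and $d+1$ shifts, so some $k$ keeps all coordinates at distance at least $2\delta$. For that $k$, we have $g(z^{(k)})\ge F(x)-E$.

Hence $R=\Delta y+\min f$ satisfies
$$\|f-R\|_\infty\le\Delta E\le4\,\omega_f(\sqrt d/K).\tag{6}$$

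**Step 5: Choose the sizes.** By Lemma 5, the network has at most $C_1d^2\ell$ blocks, with $C_1$ absolute. For $L\ge C_1d^2$, take $\ell=\lfloor L/(C_1d^2)\rfloor$ and pad with zero blocks. By (3),
$$X:=\Big(\frac J{d+1}\Big)^{1/d}\ge\Big(\frac{M}{15(d+1)(2C_1d^2)^3}\Big)^{1/d}\ge cM^{1/d}.$$
If $X\ge2$, then $K=\lfloor X\rfloor-1\ge X/3$ satisfies (4), and (6) gives the claimed error. If $X<2$, then $M^{-1/d}\ge c/2$. In that case the constant $R=f(0)$ suffices, since its error is at most $\omega_f(\sqrt d)$.

The input map and all blocks satisfy the bounds of $\mathcal{RN}_1$. For $f\in\mathcal H^\omega$ we have $\Delta\le1$ and $\|f\|_\infty\le1$, so the output map does too. □

### C.2. Proof of Proposition 7

We use four general registers and $q-1$ feature registers, for a total of $q+3\le Q-1$. Write
$$j=(\alpha n+\beta)T+t,\qquad0\le\alpha<q,\quad0\le\beta<n,\quad0\le t<T.$$

**Step 1: Split the address and build the features.** Starting with $u$ in the first general register, do the following.

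1. Write $\alpha=\operatorname{st}_{nT}(u)$ in the first feature register and subtract $nT\alpha$ from $u$. Skip this if $q=1$.
2. Write $\beta=\operatorname{st}_T(u)$ in the second general register and subtract $T\beta$ from $u$.
3. Write $t=\operatorname{st}_1(u)$ in the third general register and subtract $t$ from $u$.

The first register now holds the original $u-j$. We call this register $s$.

Write $\sigma((\alpha-i)/q)$, for $1\le i\le q-2$, in the remaining feature registers. This takes at most $\lceil q/N\rceil\le\ell$ fan-outs.

By piecewise linear interpolation, every function $\psi$ on $\{0,\dots,q-1\}$ is an affine function of the features. The coefficient of $\sigma((\alpha-i)/q)$ is $q$ times a second difference of $\psi$. The coefficients therefore have $\ell^1$ norm $\mathcal O(q^2\max|\psi|)$.

**Step 2: Look up a starting value and a word.** Let $\Phi(\alpha,\beta)$ be any real table bounded by $(2n)^{\mathcal O(1)}$. Put $\Phi(\alpha,-1)=0$, $\psi_i(\alpha)=\Phi(\alpha,i)-\Phi(\alpha,i-1)$ and $Y=\max_{i,\alpha}|\psi_i(\alpha)|$. Then
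$$\Phi(\alpha,\beta)=\sum_{i=0}^{n-1}\Big[\sigma\big(\psi_i(\alpha)+Y(2\beta-2i+1)\big)-\sigma\big(Y(2\beta-2i+1)\big)\Big],$$
because the $i$-th bracket equals $\psi_i(\alpha)$ for $i\le\beta$ and vanishes for $i>\beta$. Every argument is affine in $\beta$ and the features. A table with $qn$ entries is thus read by one addition with $2n$ terms, at cost $\mathcal O(\ell)$.

Let $j_0=(\alpha n+\beta)T$ and $a_J=a_{J-1}$. Put $D=3^\kappa$, and note that $D(\kappa+1)\le8^\kappa\le16N$. Divide the $T$ increments
$$a_{j_0+i}-a_{j_0+i-1}\in\{-1,0,1\},\qquad 1\le i\le T,$$
into $\ell$ consecutive groups of length $\kappa$. Encode the groups as digits $e_1,\dots,e_\ell\in\{0,\dots,D-1\}$ by a fixed bijection.

With two lookups, add $a_{j_0}$ to $s$ and write
$$w=\sum_{i=1}^\ell e_i(2D)^{-(i-1)}$$
in the fourth general register. Since $(D-1)/(2D-1)<1/2$, we have $w\in[e_1,e_1+\frac12]$. Divide the register holding $\beta$ by $2n$ and rename it $v$, so that $v\in[0,\frac12]$.

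**Step 3: Decode the word.** Define two continuous piecewise linear functions by the following values, interpolating linearly in between.

- The function $\chi$ equals $e$ on $[e,e+\frac12]$, for integers $0\le e<D$.
- On $[e+Dk,e+Dk+\frac12]$, the function $\phi$ equals the sum of the first $k$ increments encoded by $e$, for integers $0\le e<D$ and $0\le k\le\kappa$.

Both are sums of $\mathcal O(N)$ ReLU terms with coefficients at most $(2N)^{\mathcal O(1)}$. Repeat the following round $\ell$ times:

1. $v\leftarrow v+\chi(w)$;
2. $w\leftarrow w-\chi(v)$, and then $w\leftarrow2Dw$;
3. $v\leftarrow v+D\big(\sigma(t)-\sigma(t-\kappa)\big)$;
4. $s\leftarrow s+\phi(v)$;
5. $v\leftarrow v/(2D(\kappa+1))$ and $t\leftarrow t-\kappa$.

Each round costs $\mathcal O(1)$.

Suppose that a round starts with $v\in[0,\frac12]$ and with leading digit $e$ in $w$. After line 1, $v\in[e,e+\frac12]$. Line 2 therefore removes this digit exactly and brings the next one to the front. Line 3 adds $Dk$, where $k=\min\{\sigma(t),\kappa\}$ is the number of increments required from this group. Line 4 adds those increments to $s$. Line 5 returns $v$ to $[0,\frac12]$ and updates the counter.

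After $\ell$ rounds, exactly the first $j-j_0$ increments have been added. The first register then holds
$$(u-j)+a_{j_0}+(a_j-a_{j_0})=a_j+u-j.$$
Each of the three steps costs $\mathcal O(\ell)$, which completes the proof. □
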